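\documentclass{amsart}

\usepackage{amsfonts, amsmath, amsthm, amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\def\R{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\BB{{\mathbb B}}
\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\cH{{\mathcal H}}
\def\cS{{\mathcal S}}
\def\cP{{\mathcal P}}
\def\O{\Omega}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Minimax Density Estimation on Unknown Semi-Algebraic Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kernel density estimators converge at almost every point of a semi-algebraic set, but they do not converge uniformly over such sets. We determine the minimax risk, in total variation, of estimating a H\"older density on an unknown semi-algebraic set with arbitrary singularities. The rate is sharp simultaneously in the sample size, the degree of the set and the ambient dimension, with no logarithmic loss. The main tool is an approximation theorem proved by complex analysis: at scale $h$, smooth functions on a variety of dimension $d$ and degree $\Delta$ have at most a constant times $\Delta(C/h)^d$ degrees of freedom, whatever the ambient dimension. We end with applications to sparse and low-rank data.
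\end{abstract}

\maketitle

\section{Introduction}

Suppose that $X_1,\ldots,X_n\in\R^D$ are drawn independently from a distribution $P$ which has a density $p$ with respect to the Hausdorff measure $\cH^d$ on an unknown set $\O$ of dimension $d<D$. The usual estimator of $p$ is
\begin{equation}\label{eq:kde}
    \mathrm{KDE}_n(x)=\frac{1}{nh_n^d}\sum_{i=1}^nK\left(\frac{|X_i-x|}{h_n}\right).
\end{equation}
Most of its theory assumes that $\O$ is a smooth manifold. Kendrick \cite{Ken} pointed out that this excludes sparse vectors, low-rank matrices and positive semi-definite matrices, and he studied \eqref{eq:kde} on rectifiable sets instead. For a twice differentiable density on a semi-algebraic set, he obtained the mean square error $O(n^{-4/(d+4)})$ at almost every point.

This does not say how many samples are needed, because the implied constant depends on the point and on the set. The dependence cannot be removed. Let $P$ be uniform on two parallel $d$-discs at distance $\eta$, and let $K$ be continuous. As $\eta\to0$, the estimator \eqref{eq:kde} behaves as it would on a single disc, where the density is twice as large. For manifolds, such examples are excluded by a lower bound on the reach, and without that bound no estimator of $p(x)$ is uniformly consistent \cite{BH}. Even with it, $P$ cannot be estimated in total variation \cite{Div}.

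We show that for semi-algebraic sets the \emph{degree} can replace the reach, and that estimation in total variation becomes possible. Let $\BB$ be the closed unit ball of $\R^D$. Let $\cS$ be the class of Boolean combinations of $s$ sets $\{g_i>0\}$, where the $g_i$ are real polynomials of degree at most $k$. We consider all domains
\[
    \O=V\cap S\cap\BB,\qquad \cH^d(\O)>0,
\]
where $S\in\cS$ and $V\subset\CC^D$ is a variety of dimension $d$ and degree at most $\Delta$. Every $d$-dimensional semi-algebraic subset of $\BB$ has this form for some $\Delta,s,k$, and $s=0$ is the case of varieties. Write $U_\O$ for the uniform distribution $\cH^d|_\O/\cH^d(\O)$. Let $\cP$ be the set of probability measures $dP=f\,dU_\O$, where $\O$ is as above and the H\"older norm of $f:\BB\to\R$ satisfies $\|f\|_\beta\le L$. Thus $p=f/\cH^d(\O)$. We assume nothing about the singularities of $\O$, and no lower bound on its volume or on $f$.

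There are two natural minimax risks:
\[
    R_n=\inf_{\hat P}\sup_{P\in\cP}\EE\|\hat P-P\|,\qquad
    R_n'=\inf_{\hat p}\sup_{P\in\cP}\EE\int_\O|\hat p-p|\,d\cH^d .
\]
Here $\|\cdot\|$ is the total variation norm, $\hat P$ is a probability measure and $\hat p$ is a function on $\R^D$. The first risk requires the estimator to find the support. The second only asks for the values of $p$, as \eqref{eq:kde} does.

\begin{theorem}[Minimax risk on semi-algebraic sets]\label{thm:main}
Fix $\beta>0$, $L>1$ and $s,k\ge0$. For integers $1\le d<D$ and $\Delta,n\ge1$, put
\[
    \rho_n=\min\left\{\left(\frac{\Delta}{n}\right)^{\frac{\beta}{2\beta+d}},\ \left(\frac1n\right)^{\frac{\beta}{2\beta+D}}\right\},\qquad M=\binom{\Delta+d+1}{d+1}.
\]
Then
\[
    c\,\min\left\{1,\ \rho_n+\frac Mn\right\}\le R_n'\le R_n\le C\,\min\left\{1,\ \rho_n+\frac Mn\right\},
\]
where $C$ depends only on $\beta,L,s,k$ and $c>0$ depends only on $d,\beta,L$. The upper bound is attained by an estimator that is not given $d$ or $\Delta$.
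\end{theorem}

In particular, for fixed $d$ and in the worst ambient dimension, a small error $\varepsilon$ takes
\[
    n\asymp \Delta\,\varepsilon^{-2-d/\beta}+\Delta^{d+1}\varepsilon^{-1}
\]
samples. The first term is needed even if $\O$ is known. The second is the price of not knowing $\O$, and it must be paid even if only the values of $p$ are wanted.

The upper bound rests on the following geometric result, in which the ambient dimension does not appear.

\begin{theorem}[Approximation on varieties]\label{thm:approx}
Let $V\subset\CC^D$ be a variety of dimension $1\le d\le D$ and degree at most $\Delta$, and let $0<h\le1$.
\begin{enumerate}[label=(\alph*)]
    \item The set $V\cap\BB$ can be covered by at most $\Delta(96/h)^d$ balls of radius $h$.
    \item For every $\beta>0$ and every probability measure $\nu$ on $V\cap\BB$, there is a linear space $E\subset L^2(\nu)$ such that
    \[
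        \dim E\le4^{\beta+2}\Delta\left(\frac{192}{h}\right)^d
        \quad\text{and}\quad
        \dist_{L^2(\nu)}(f,E)\le36\,h^\beta\|f\|_\beta\quad\text{for all }f:\BB\to\R.
    \]
\end{enumerate}
\end{theorem}

The factor $\Delta h^{-d}$ is already needed for $\Delta$ well separated parallel planes. So the theorem says that, up to a factor depending on $d$ and $\beta$, no variety is worse than a union of planes of the same degree. For $\beta>1$, Taylor expansion on the balls from (a) does not give (b), since the number of Taylor coefficients grows with $D$. We work instead with the complex points of $V$ near $\BB$, where a mean value inequality holds regardless of singularities.

Theorem \ref{thm:main} concerns exact observations, as in \cite{Ken}. The two discs above show that the density cannot be estimated uniformly over $\cP$ if the data may be perturbed, however slightly. We make no claim about the computational cost of the estimator.

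\subsection*{Outline} After a discussion of earlier work, Section \ref{sec:prelim} collects the facts we use from complex geometry and empirical process theory. Section \ref{sec:approx} proves Theorem \ref{thm:approx} and Section \ref{sec:main} proves Theorem \ref{thm:main}. Section \ref{sec:example} gives a kernel estimator for known domains and applies it to sparse and low-rank data.

\subsection*{Related Literature} Kernel estimators on manifolds are studied in \cite{Pel,OG,BH}, and minimax rates on unknown manifolds in Wasserstein and adversarial losses in \cite{Div,TY}. Besides \cite{Ken}, work on non-smooth supports includes \cite{BB} on piecewise H\"older rectifiable sets and \cite{BK} on pointwise estimation on irregular domains. Recovering a variety from samples through Vandermonde or moment matrices is the subject of \cite{BKSW,PPL} and, with noise, of \cite{GMSS}. Christoffel--Darboux kernels are used for density recovery on varieties in \cite{PPL,BHV}. To our knowledge, the minimax risk over all varieties of a given degree was not known, even in a fixed ambient dimension.

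Covering numbers and tubes of real algebraic sets are bounded in \cite{YC,BL,ZK}. The bound of Zhang and Kileel \cite[Theorem 2.6]{ZK} contains a factor $D^{3d/2}$, and they ask whether the dependence on $D$ can be improved for varieties and semi-algebraic sets. Basu and Parida \cite{BP} improve the count of connected components in that argument and obtain a bound in terms of the degree. Theorem \ref{thm:approx}(a) is linear in the degree and free of $D$. Smooth parametrizations of Yomdin--Gromov type \cite{BN} lead to approximation bounds that are polynomial in the degree and depend on $D$. For fixed $D$, a version of Theorem \ref{thm:approx}(b) follows from Jackson's theorem and the Hilbert function bound \cite{Cha}. What is new in (b) is the independence of $D$.

Several ideas in the proofs are borrowed. Lemma \ref{lem:tube} is an estimate of Chern--Levine--Nirenberg type \cite{CLN}. Extending a smooth function by its Taylor polynomials is the classical almost analytic extension \cite{Dyn}. Bounding a dimension by a mean value inequality and a trace is familiar from harmonic functions \cite{Li}. The passage from linear approximation to entropy follows Lorentz \cite{Lor}, and our selection step is that of Yatracos \cite{Yat,DL}.

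\section{Preliminaries}\label{sec:prelim}

We regard $\R^D$ as a subset of $\CC^D$, and $B(z,r)$ denotes an open Euclidean ball.

\begin{definition}[Variety]
A variety of dimension $d$ is an algebraic set $V\subset\CC^D$ whose irreducible components all have complex dimension $d$. Its degree is the number of points in which it meets a generic affine subspace of codimension $d$.
\end{definition}

A variety may be reducible and singular. The space $\CC^D$ is a variety of dimension $D$ and degree $1$. Each of our domains $\O$ is a bounded semi-algebraic set of dimension $d$, so it is $d$-rectifiable and $\cH^d(\O)<\infty$.

\begin{definition}[H\"older norm]
Let $\ell=\lceil\beta\rceil-1$. For a real or complex function $f$ on $\BB$, the norm $\|f\|_\beta$ is the least $A$ such that
\[
    |\nabla^jf(x)|\le A\quad(0\le j\le\ell),\qquad|\nabla^\ell f(x)-\nabla^\ell f(x')|\le A|x-x'|^{\beta-\ell}
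\]
for all $x,x'\in\BB$. Derivatives are measured in the operator norm of multilinear forms on $\R^D$.
\end{definition}

For a smooth real function $u$ on $\CC^D$, write $\omega_u=\frac{i}{2\pi}\partial\bar\partial u$. The function $u$ is plurisubharmonic (psh) when $\omega_u\ge0$. Put $\omega=\omega_{|z|^2}$, and let $\mu$ be the measure $\omega^d$ on the regular part of $V$. Thus $\mu=d!\,\pi^{-d}\cH^{2d}|_V$. The next theorem collects classical facts, due mainly to Lelong.

\begin{theorem}[{see \cite[Chapter III]{Dem} and \cite[Chapter 3]{Chi}}]\label{thm:lelong}
Let $V$ be a variety of dimension $d$. Then $\mu$ is locally finite, and:
\begin{enumerate}[label=(\roman*)]
    \item the exterior derivative of a smooth compactly supported $(2d-1)$-form has integral zero over $V$;
    \item $\int_V(\omega_{\log(1+|z|^2)})^d=\deg V$;
    \item $\lim_{r\to0}r^{-2d}\mu(B(z,r))\ge1$ for every $z\in V$.
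\end{enumerate}
\end{theorem}

The mean value inequality is also classical. We include its proof because we need the constant to be exactly one.

\begin{lemma}\label{lem:mean}
If $u\ge0$ is continuous and psh on $\CC^D$, then for all $z\in V$ and $r>0$,
\[
    u(z)\le r^{-2d}\int_{B(z,r)}u\,d\mu.
\]
In particular, $\mu(B(z,r))\ge r^{2d}$.
\end{lemma}

\begin{proof}
By mollification and translation, assume that $u$ is smooth and that the center is $0$. Let $\mathcal Lg$ be the trace of the complex Hessian of $g$ on the tangent space of $V$. Then $(\mathcal Lg)\,\omega^d$ is $d$ times $\omega_g\wedge\omega^{d-1}$. By Theorem \ref{thm:lelong}(i),
\[
    \int u\,\mathcal Lg\,d\mu=\int g\,\mathcal Lu\,d\mu\ge0
\]
for smooth compactly supported $g\ge0$. Let $\chi\ge0$ be smooth, nonincreasing and zero on $[1,\infty)$, and take $g(z)=\int_{|z|^2/r^2}^\infty\chi$. With $t=|z|^2/r^2$, differentiation and $\chi'\le0$ give $r^2\mathcal Lg\le-d\,\chi(t)-t\chi'(t)$. So $I(r)=\int u\,\chi(|z|^2/r^2)\,d\mu$ satisfies $rI'(r)\ge2d\,I(r)$, and $r^{-2d}I(r)$ is nondecreasing. Letting $\chi$ increase to the indicator of $(-\infty,1)$ shows that $r^{-2d}\int_{B(0,r)}u\,d\mu$ is nondecreasing. Its limit as $r\to0$ is at least $u(0)$ by Theorem \ref{thm:lelong}(iii).
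\end{proof}

Finally, we record the complexity of the class $\cS$.

\begin{lemma}\label{lem:vc}
If $V$ has dimension $d$ and degree at most $\Delta$, then the VC dimension of $\cS$ on $V\cap\R^D$ is at most $C(s)2^{k+d}\Delta$.
\end{lemma}

\begin{proof}
By Chardin's bound \cite{Cha}, applied to each component, the restrictions to $V$ of polynomials of degree at most $k$ form a space of dimension at most $\Delta\binom{k+d}{d}\le W:=2^{k+d}\Delta$. So the sets $\{g>0\}$ have VC dimension at most $W$ on $V\cap\R^D$. If $\cS$ shatters $m\ge W$ points, Sauer's lemma gives $2^m\le2^{2^s}(em/W)^{sW}$, and hence $m\le C(s)W$.
\end{proof}

We use two standard facts about a class of sets of VC dimension at most $W$, where $W\ge1$; see \cite{DL,VW}. In any $L^1(\nu)$ with $\nu$ a probability measure, and for $0<\varepsilon\le1$, its indicators have an $\varepsilon$-net of log-cardinality at most $CW\log(e/\varepsilon)$. The empirical measure $P_m$ of $m$ samples satisfies $\EE\sup_S|P_m(S)-P(S)|\le C\sqrt{W/m}$. Both constants are absolute.

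\section{Proof of Theorem \ref{thm:approx}}\label{sec:approx}

Throughout this section, $V$ has dimension $d$ and degree at most $\Delta$. The proof takes place in the tubes
\[
    T_h=\{z\in V:\dist(z,\BB)\le h\},\qquad0<h\le1,
\]
which consist of the complex points of $V$ near the real ball. We begin with their volume.

\begin{lemma}\label{lem:tube}
For $0<h\le1$, we have $\mu(T_h)\le\Delta(48h)^d$.
\end{lemma}

\begin{proof}
Write $y=\operatorname{Im}z$ and define
\[
    \varphi(z)=\sqrt{h^2+|y|^2},\qquad\psi(z)=4\log\frac{1+|z|^2}{5}.
\]
Both functions are smooth and psh. The complex Hessian of $\varphi$ is one quarter of its real Hessian in $y$, whose least eigenvalue is $h^2(h^2+|y|^2)^{-3/2}$. Therefore $\omega_\varphi\ge\omega/(12h)$ where $|y|\le h$.

For $|z|\le2$ we have $\psi\le0$ and $\varphi\ge h$. For $|z|=6$ we have $\psi>8$ and $\varphi<7$. Let $\widetilde{\max}$ be a regularized maximum \cite[Chapter I, 5.18]{Dem}: a smooth convex function of $(a,b)$, nondecreasing in each variable, that equals $\max(a,b)$ when $|a-b|\ge h/2$. Set $u=\widetilde{\max}(\varphi,\psi)$ for $|z|\le6$ and $u=\psi$ elsewhere. Then $u$ is smooth and psh, it equals $\varphi$ near $T_h$, and $u-\psi$ has compact support. So $\omega_u^d-\omega_\psi^d$ is the exterior derivative of a compactly supported form, and Theorem \ref{thm:lelong} gives
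\[
    (12h)^{-d}\mu(T_h)\le\int_V\omega_u^d=\int_V\omega_\psi^d\le4^d\Delta.\qedhere
\]
\end{proof}

Next we extend smooth functions to the tubes. For the rest of the section, functions and linear spaces are complex. Let $J_xf$ be the Taylor polynomial of $f$ of degree $\ell$ at $x\in\BB$, viewed as a holomorphic polynomial on $\CC^D$. Let $z^*$ be the point of $\BB$ nearest to $z\in\CC^D$. The map $z\mapsto z^*$ is $1$-Lipschitz because $\BB$ is convex. Define
\[
    \tilde f(z)=J_{z^*}f(z).
\]
This is linear in $f$, and $\tilde f=f$ on $\BB$. By Lemma \ref{lem:tube}, the measure $\nu_h=\mu|_{T_h}/(\Delta(48h)^d)$ has mass at most one. The next lemma says that the functions $\tilde f$ have an approximate reproducing kernel.

\begin{lemma}\label{lem:kernel}
Let $0<h\le1/2$ and $v=\Delta(96/h)^d$. There is a Borel map $z\mapsto k_z$ from $T_h$ to $L^2(\nu_{2h})$ such that $\|k_z\|^2\le v$ and
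\[
    \big|\tilde f(z)-\langle\tilde f,k_z\rangle_{L^2(\nu_{2h})}\big|\le18h^\beta\|f\|_\beta
\]
for all $z\in T_h$ and all $f$ with $\|f\|_\beta<\infty$.
\end{lemma}

\begin{proof}
Fix $z\in T_h$ and put $g=J_{z^*}f$. If $w\in V\cap B(z,h)$, then $w\in T_{2h}$ and $|w^*-z^*|\le h$. Taylor's theorem gives $|\nabla^jg(w^*)-\nabla^jf(w^*)|\le h^{\beta-j}\|f\|_\beta$ for $j\le\ell$. A $j$-linear form of norm one on $\R^D$, extended to $\CC^D$, has modulus at most $(\sqrt2|\zeta|)^j$ at $(\zeta,\ldots,\zeta)$. Expanding $g$ about $w^*$ and using $|w-w^*|\le2h$, we obtain
\[
    |g(w)-\tilde f(w)|\le\sum_{j=0}^\ell\frac{(2\sqrt2h)^j}{j!}h^{\beta-j}\|f\|_\beta\le\tau:=17h^\beta\|f\|_\beta.
\]
The mass $\mu(B(z,h))$ may be much larger than $h^{2d}$, so we must avoid integrating this error. To do so, apply Lemma \ref{lem:mean} to the continuous psh function $u=(|g|-\tau)_+^2$. It satisfies $u\le|\tilde f|^2$ on $V\cap B(z,h)$. Since $g(z)=\tilde f(z)$, we get
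\[
    (|\tilde f(z)|-\tau)_+^2\le h^{-2d}\int_{T_{2h}}|\tilde f|^2d\mu=v\|\tilde f\|^2_{L^2(\nu_{2h})},
\]
that is,
\begin{equation}\label{eq:pointwise}
    |\tilde f(z)|\le\sqrt v\,\|\tilde f\|_{L^2(\nu_{2h})}+17h^\beta\|f\|_\beta.
\end{equation}

Give the space of pairs $(F,f)$ the norm $\sqrt v\|F\|_{L^2(\nu_{2h})}+17h^\beta\|f\|_\beta$. By \eqref{eq:pointwise}, the functional $(\tilde f,f)\mapsto\tilde f(z)$ has norm at most one on the subspace of pairs $(\tilde f,f)$. Its Hahn--Banach extension has the form $(F,f)\mapsto\langle F,k_z\rangle+e_z(f)$, where $\|k_z\|\le\sqrt v$ and $|e_z(f)|\le17h^\beta\|f\|_\beta$.

It remains to make $k_z$ measurable. The family $\{\tilde f:\|f\|_\beta\le1\}$ is equicontinuous on the compact set $T_h$. Partition $T_h$ into finitely many Borel sets on which each of these functions oscillates by at most $h^\beta$. On each set, use the $k_z$ of one of its points. This changes $17$ to $18$.
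\end{proof}

We can now pass from scale $2h$ to scale $h$ by adding $O(\Delta(96/h)^d)$ dimensions.

\begin{lemma}\label{lem:induction}
Let $h=2^{-j}$ with $j\ge0$ an integer, and let $\nu$ be a measure on $T_h$ of mass at most one. There is a space $E\subset L^2(\nu)$ of dimension at most $2\cdot4^{\beta+1}\Delta(96/h)^d$ such that $\dist_{L^2(\nu)}(\tilde f,E)\le36h^\beta$ whenever $\|f\|_\beta\le1$.
\end{lemma}

\begin{proof}
For $j=0$ take $E=\{0\}$, since $|\tilde f|\le e^{\sqrt2}$ on $T_1$. Let $j\ge1$, and let $E'\subset L^2(\nu_{2h})$ be the space given by induction for the measure $\nu_{2h}$. With $k_z$ and $v$ from Lemma \ref{lem:kernel}, define
\[
    A:L^2(\nu_{2h})\to L^2(\nu),\qquad AF(z)=\langle F,k_z\rangle.
\]
The squared Hilbert--Schmidt norm of $A$ is $\int\|k_z\|^2d\nu(z)\le v$. So at most $4^{\beta+1}v$ singular values of $A$ exceed $2^{-\beta-1}$. Hence there is an operator $A_0$ of rank at most $4^{\beta+1}v$ with $\|A-A_0\|_{\rm op}\le2^{-\beta-1}$. Put $E=AE'+\operatorname{range}A_0$. Then
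\[
    \dim E\le2\cdot4^{\beta+1}2^{-d}v+4^{\beta+1}v\le2\cdot4^{\beta+1}v.
\]
Let $\|f\|_\beta\le1$. In $L^2(\nu_{2h})$ write $\tilde f=F+G$, with $F\in E'$ and $\|G\|\le36(2h)^\beta$. Then $AF+A_0G\in E$, and
\[
    \|\tilde f-AF-A_0G\|_{L^2(\nu)}\le\|\tilde f-A\tilde f\|_{L^2(\nu)}+\|(A-A_0)G\|_{L^2(\nu)}\le18h^\beta+18h^\beta.\qedhere
\]
\end{proof}

{\em Proof of Theorem \ref{thm:approx}.} For (a), take a maximal set of $N$ points of $V\cap\BB$ with mutual distances at least $h$. The balls of radius $h$ about them cover $V\cap\BB$. The complex balls of radius $h/2$ about them are disjoint and meet $V$ inside $T_{h/2}$. Lemmas \ref{lem:mean} and \ref{lem:tube} give $N(h/2)^{2d}\le\Delta(24h)^d$, which is (a).

For (b), apply Lemma \ref{lem:induction} at the dyadic scale in $(h/2,h]$. This is allowed because $V\cap\BB$ lies in every tube. For real $f$, taking the real part of an approximant does not increase the error. The real parts form a real space of at most twice the complex dimension. \qed

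\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\subsection*{The upper bound} Here constants depend only on $\beta,L,s,k$. The estimator first finds a subset of $V$ that carries most of the mass, then locates $S$, and then selects a density from a finite net.

For the first step, let $\Lambda$ be a $(d+1)\times D$ matrix of indeterminates, and let $\mathbb K=\R(\Lambda)$ be the field of rational functions in its entries. For $x\in\R^D$, let $\Phi(x)\in\mathbb K^M$ list the $M$ monomials of degree at most $\Delta$ in the coordinates of $\Lambda x$. For a finite set $Y\subset\R^D$, define
\[
    Z(Y)=\{x\in\R^D:\Phi(x)\in\operatorname{span}_{\mathbb K}\Phi(Y)\}.
\]
Membership is decided by which minors vanish identically in $\Lambda$, so it is a semi-algebraic condition on $(Y,x)$.

\begin{lemma}\label{lem:closure}
If $Y$ lies in a variety $V$ of dimension $d$ and degree at most $\Delta$, then $Z(Y)\subset V$. Moreover, $m$ samples from any distribution $P$ on $\R^D$ satisfy
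\[
    \EE\,P\big(\R^D\setminus Z(\{X_1,\ldots,X_m\})\big)\le\frac{M}{m+1}.
\]
\end{lemma}

\begin{proof}
Let $x\in\R^D\setminus V$. The closure of the cone $\{t(z-x):t\in\CC,\ z\in V\}$ has dimension at most $d+1$. So the kernel of a generic complex $(d+1)\times D$ matrix $\Lambda_0$ meets it only at $0$. Hence $|\Lambda_0(z-x)|\ge\delta|z-x|$ on $V$ for some $\delta>0$. It follows that $\Lambda_0V$ is a closed hypersurface in $\CC^{d+1}$ which misses $\Lambda_0x$. Its degree is at most $\Delta$, since linear projection does not increase degree. At $\Lambda=\Lambda_0$, its equation is a linear functional that vanishes on $\Phi(Y)$ but not on $\Phi(x)$. Ranks over $\mathbb K$ equal ranks at a generic $\Lambda_0$, so $x\notin Z(Y)$.

For the second claim, take one more sample. Among the vectors $\Phi(X_1),\ldots,\Phi(X_{m+1})$, those outside the span of the others are linearly independent, so there are at most $M$ of them. By exchangeability, the last vector is one of them with probability at most $M/(m+1)$.
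\end{proof}

The net comes from Theorem \ref{thm:approx}. Let $\mathcal G=\{f\mathbf 1_S:\|f\|_\beta\le2L,\ S\in\cS\}$.

\begin{lemma}\label{lem:entropy}
There is a constant $C_1\ge1$ with the following properties. Let $V$ have dimension $1\le d\le D$ and degree at most $\Delta$. Then the VC dimension of $\cS$ on $V\cap\R^D$ is at most $C_1^d\Delta$. For every probability measure $\nu$ on $V\cap\BB$ and every $0<h\le1$, the class $\mathcal G$ has a $C_1h^\beta$-net in $L^1(\nu)$ of log-cardinality at most $\Delta(C_1/h)^d$.
\end{lemma}

\begin{proof}
The first claim is Lemma \ref{lem:vc}. It gives an $h^\beta$-net for the indicators of log-cardinality at most $C^d\Delta\log(e/h^\beta)\le\Delta(C'/h)^d$.

For the functions $f$, let $h_j=2^{-j}$ and choose $J$ with $h/2<h_J\le h$. Let $E_j$ be the space from Theorem \ref{thm:approx}(b) at scale $h_j$, and let $f_j$ be the projection of $f$ onto it. Put $E_{-1}=\{0\}$ and $f_{-1}=0$. Then $f_j-f_{j-1}$ lies in a ball of radius $Ch_j^\beta$ in $E_j+E_{j-1}$. Cover this ball to accuracy $2^{j-J}h_J^\beta$, for each $0\le j\le J$. The sums of the centers form a $Ch^\beta$-net for the functions $f$ in $L^2(\nu)$. By the volume bound for coverings of Euclidean balls, its log-cardinality is at most
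\[
    \sum_{j=0}^JC\Delta(192/h_j)^d(J-j+1)\le\Delta(C'/h)^d.
\]
Take the centers for the indicators to be indicators. Since $|f\mathbf 1_S-g\mathbf 1_{S'}|\le|f-g|+2L|\mathbf 1_S-\mathbf 1_{S'}|$, the products of the two nets form the required net.
\end{proof}

\begin{lemma}[\cite{Yat,DL}]\label{lem:select}
Given finite signed measures $Q_1,\ldots,Q_N$ and $m$ samples from $P$, one can select an index $\hat\imath$ with
\[
    \EE\|Q_{\hat\imath}-P\|\le3\min_j\|Q_j-P\|+C\sqrt{\log(2N)/m}.
\]
\end{lemma}

\begin{proof}
Choose Borel functions $|\phi_{ab}|\le1$ with $(Q_a-Q_b)(\phi_{ab})=\|Q_a-Q_b\|$, and let $\hat\imath$ minimize $\max_{a,b}|(Q_i-P_m)(\phi_{ab})|$. For every $j$,
\[
    \|Q_{\hat\imath}-Q_j\|\le2\max_{a,b}|(Q_j-P_m)(\phi_{ab})|\le2\|Q_j-P\|+2\max_{a,b}|(P-P_m)(\phi_{ab})|.
\]
Hoeffding's inequality bounds the expectation of the last maximum.
\end{proof}

{\em Proof of the upper bounds in Theorem \ref{thm:main}.} Let $(d_*,\Delta_*)$ be whichever of $(d,\Delta)$ and $(D,1)$ attains the minimum in $\rho_n$, and put $h=(\Delta_*/n)^{1/(2\beta+d_*)}$. Then
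\begin{equation}\label{eq:balance}
    h^\beta=\rho_n,\qquad\Delta_*h^{-d_*}=n\rho_n^2,\qquad\rho_n\ge n^{-\beta/(2\beta+1)}.
\end{equation}
We apply Lemma \ref{lem:entropy} to $V$ in the first case and to $\CC^D$ in the second. Since $R_n\le2$, we may assume that $M<n$ and $C_1h\le1$. In particular $n\ge4$ and $d,\Delta\le n$. Split the sample into four blocks of size $m=\lfloor n/4\rfloor$, and let $dP=f\,dU_\O$ with $\O=V\cap S\cap\BB$.

{\em Step 1: the variety.} Let $Y$ be the first block and put $Z=Z(Y)\cap\BB$. By Lemma \ref{lem:closure}, $Z\subset V\cap\BB$ and $\EE P(Z^c)\le4M/n$.

{\em Step 2: the inequalities.} Let $a$ be the infimum of $\cH^d(Z\cap S')$ over the sets $S'\in\cS$ that contain the second block. The true set $S$ is one of them, so $a\le\cH^d(\O)$. Let $\xi=\sup_{S'\in\cS}|P_m(S')-P(S')|$ for this block. The relevant VC dimension is at most $C_1^{d_*}\Delta_*\le n\rho_n^2$, so $\EE\xi\le C\rho_n$. Every set $S'$ in the infimum satisfies
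\begin{equation}\label{eq:missed}
    1-P(Z\cap S')\le P(Z^c)+\xi.
\end{equation}
If $a=0$, then $P(Z^c)+\xi\ge1$ by \eqref{eq:missed} and the boundedness of $p$. In that case we set $Q=0$, which has error $1$, and skip Step 3. Otherwise choose $\hat S$ in the infimum so that $\hat\O=Z\cap\hat S$ has measure at most $2a$. Because $\hat\O\subset V\cap\BB$, the density of $P|_{\hat\O}$ with respect to $U_{\hat\O}$ is
\[
    \frac{\cH^d(\hat\O)}{\cH^d(\O)}\,f\,\mathbf 1_S\in\mathcal G.
\]

{\em Step 3: the density.} The measure $U_{\hat\O}$ is determined by the data. Among polynomials with rational coefficients, which are dense in $L^1(U_{\hat\O})$, choose a smallest set $\{g_1,\ldots,g_N\}$ that is a $2C_1(C_1h)^\beta$-net for $\mathcal G$. Lemma \ref{lem:entropy} at scale $C_1h$ and \eqref{eq:balance} give $\log N\le n\rho_n^2$. Use the third block and Lemma \ref{lem:select} to select $Q$ among the measures $g_iU_{\hat\O}$. By \eqref{eq:missed}, one of them is within $P(Z^c)+\xi+C\rho_n$ of $P$. Including the case $a=0$, we conclude that
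\[
    \EE\|Q-P\|\le3\,\EE[P(Z^c)+\xi]+C\rho_n\le C(\rho_n+M/n).
\]

{\em Step 4: adaptation.} Run Steps 1--3 with every pair $d',\Delta'\le n$, $d'<D$, in place of $d,\Delta$. Use the zero measure whenever the construction is undefined. Select among these measures with the fourth block. This triples the last bound and adds $C\sqrt{\log(2n)/n}$, which is at most $C'\rho_n$ by \eqref{eq:balance}. Finally, let $\hat P$ be the normalized positive part of the selected measure, or any probability measure if that part is zero. This at most doubles the error, and the bound on $R_n$ follows.

All choices can be made universally measurable. For $\hat S$, apply the Jankov--von Neumann selection theorem to its coefficients. For the net, take the first admissible set in a fixed enumeration.

It remains to show that $R_n'\le R_n$. Let $\alpha_d$ be the volume of the unit $d$-ball. Given any $\hat P$, set
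\[
    \hat p(x)=\limsup_{j\to\infty}\frac{\hat P(B(x,1/j))}{\alpha_dj^{-d}},
\]
or $0$ where this is infinite. A rectifiable set of finite measure has density one at almost all of its points. By the differentiation theorem for Radon measures \cite{Mat}, $\hat p$ is therefore the density of the absolutely continuous part of $\hat P$ with respect to $\cH^d|_\O$. Hence $\int_\O|\hat p-p|\,d\cH^d\le\|\hat P-P\|$. \qed

\subsection*{The lower bound} From now on, constants depend only on $d,\beta,L$ unless stated otherwise. All of our examples have $S=\R^D$. The term $\rho_n$ arises on a fixed domain.

\begin{lemma}\label{lem:assouad}
Let $0<h\le1$ and $a>0$. Suppose that $N$ disjoint balls $B(x_i,h)$ each meet $\O$ in a flat $d$-disc of radius $h$ centered at $x_i$, and that
\[
    Nh^d\ge a\,\cH^d(\O),\qquad N\ge a\,nh^{2\beta}.
\]
Then every $\hat p$ satisfies $\EE\int_\O|\hat p-p|\,d\cH^d\ge c(a,d,\beta,L)h^\beta$ for some $dP=f\,dU_\O$ with $\|f\|_\beta\le L$.
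\end{lemma}

\begin{proof}
Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1/4,\infty)$. Let $u_i$ be a unit vector tangent to the $i$th disc. For $\sigma\in\{\pm1\}^N$, put
\[
    f_\sigma(x)=1+bh^\beta\sum_{i=1}^N\sigma_i\frac{\langle u_i,x-x_i\rangle}{h}\chi\left(\frac{|x-x_i|^2}{h^2}\right).
\]
Each summand is odd on its disc, so $\int f_\sigma\,dU_\O=1$. The derivatives of $f_\sigma-1$ of order $j\le\ell+1$ have operator norm at most $C(\beta)bh^{\beta-j}$. So $f_\sigma\ge1/2$ and $\|f_\sigma\|_\beta\le L$ for a small $b=b(\beta,L)>0$.

Each disc has $U_\O$-mass between $a\alpha_d/N$ and $1/N$. Changing one sign changes the density on that disc by at least $cah^\beta/N$ in $L^1$. The $\chi^2$-divergence between the two distributions is at most $Ch^{2\beta}/N\le C/(an)$. Assouad's lemma \cite[Theorem 2.12]{Tsy} gives the claim.
\end{proof}

For the term $M/n$, we show that too few samples cannot count the sheets in a stack of nearly coincident hypersurfaces. Let $\kappa\ge2$ be even, and put $F=x_1^\kappa+\cdots+x_{d+1}^\kappa-1$. Let $W$ be the space of real polynomials $G$ on $\R^{d+1}$ with $\deg G\le\kappa$ and $G(0)=0$. Its dimension is $M'=\binom{\kappa+d+1}{d+1}-1$.

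Put $t_0=2\sqrt{d+1}$, and let $\mathcal W$ be a small open ball about $0$ in $W$. For $G\in\mathcal W$, the polynomial $F+G$ is negative for $|x|\le1/2$, is positive for $|x|\ge t_0$, and has positive radial derivative in between. Its real zero set is therefore
\[
    \Sigma_G=\{t(G,\theta)\theta:\theta\in\mathbb S^d\},
\]
where $t$ is real analytic. Below, $dG$ is the uniform probability measure on $\mathcal W$.

\begin{lemma}\label{lem:ac}
For $1\le m\le M'$, the measure $\int U_{\Sigma_G}^{\otimes m}\,dG$ is absolutely continuous with respect to Lebesgue measure on $(\R^{d+1})^m$.
\end{lemma}

\begin{proof}
This measure is the image of an absolutely continuous measure on the connected manifold $\mathcal W\times(\mathbb S^d)^m$ under the analytic map
\[
    (G,\theta_1,\ldots,\theta_m)\mapsto\big(t(G,\theta_i)\theta_i\big)_{i\le m}.
\]
It suffices to find one point where this map is a submersion, since it is then a submersion almost everywhere.

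The polynomial $F$ is irreducible over $\CC$, as it defines a smooth projective hypersurface of positive dimension. The $d$-dimensional set $\Sigma_0$ is Zariski dense in $\{F=0\}$. So a polynomial of degree at most $\kappa$ that vanishes on $\Sigma_0$ is a constant multiple of $F$. Since $F(0)\ne0$, the only one in $W$ is zero. We can therefore choose $x_1,\ldots,x_m\in\Sigma_0$ such that $G\mapsto(G(x_i))_{i\le m}$ maps $W$ onto $\R^m$.

Consider the differential at $G=0$ and $\theta_i=x_i/|x_i|$. Varying $\theta_i$ moves $x_i$ in every direction tangent to $\Sigma_0$. Varying the polynomial in the direction $G$ moves $x_i$ radially with speed $-G(x_i)/\partial_rF(x_i)$, and these $m$ speeds are arbitrary. So the differential is onto.
\end{proof}

\begin{lemma}\label{lem:sheets}
We have $R_n'\ge c\min\{1,M/n\}$ whenever $\Delta\ge\Delta_0(\beta,L)$.
\end{lemma}

\begin{proof}
We work in $\R^{d+1}\subset\R^D$, with standard basis $e_1,\ldots,e_{d+1}$. Fix a smooth $\chi:\R\to[0,1]$ with $\chi(0)=0$ and $\chi=1$ on $[1/4,\infty)$. Choose an integer $q=q(\beta,L)\ge1$ such that $\|1+\chi(x_{d+1})/q\|_\beta\le L$, and put $\Delta_0=2q+3$. Let $\kappa$ be the largest even integer with $(q+1)\kappa+1\le\Delta$. Then $\kappa\ge2$ and $M'\ge cM$.

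Shrink $\mathcal W$ so that the areas $\cH^d(\Sigma_G)$ lie within a factor $1+1/(2q)$ of one another. The set $\Sigma_0$ bounds a convex body between the unit ball and the cube $[-1,1]^{d+1}$. So these areas are bounded above and below by constants depending only on $d$.

Let $\O_*$ be the unit disc in $\{x_{d+1}=0\}$. For $0<\lambda\le1/(8t_0)$, put $\Sigma_G'=\lambda\Sigma_G+e_{d+1}/2$ and
\[
    \bar P_G=\frac{1}{A_G}\left(\cH^d|_{\O_*}+(q+1)\cH^d|_{\Sigma'_G}\right),
\]
where $A_G$ is the normalizing constant. Choose $\lambda^d$ to be a small constant times $\min\{1,M'/n\}$, so that $w_G=\bar P_G(\Sigma'_G)$ satisfies
\begin{equation}\label{eq:mass}
    c\min\{1,M'/n\}\le w_G\le M'/(2n)\qquad(G\in\mathcal W).
\end{equation}

Let $j\in\{q,q+1\}$ and $0<\eta\le1/(8q+8)$. Define $P_{G,j}$ by drawing a point from $\bar P_G$ and, if it lies on $\Sigma'_G$, shifting it by $i\eta e_1$ with $i$ uniform in $\{1,\ldots,j\}$. The support of $P_{G,j}$ is the intersection of $\BB$ with a variety of dimension $d$ and degree at most $1+j\kappa\le\Delta$. Distinct translates of the compact connected analytic hypersurface $\Sigma'_G$ meet in an $\cH^d$-null set. So the density of $P_{G,j}$ is
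\[
    p=\frac1{A_G}\ \text{ on }\O_*,\qquad p=\frac{q+1}{jA_G}\ \text{ off }\O_*.
\]
For $j=q+1$ the distribution is uniform. For $j=q$, its density with respect to the uniform distribution is $1+\chi(x_{d+1})/q$ divided by a number that is at least one. In both cases $P_{G,j}\in\cP$.

The numbers $A_G$ lie within a factor $1+1/(2q)$ of one another. So there is a threshold $b>0$, independent of $G$ and $\eta$, such that off $\O_*$ we have $p\ge(1+c)b$ when $j=q$ and $p\le(1-c)b$ when $j=q+1$. The loss of $\hat p$ is the mean of $|\hat p(X_0)/p(X_0)-1|$ over an additional sample $X_0$. Let
\[
    \PP_j=\int P_{G,j}^{\otimes(n+1)}\,dG,\qquad\bar\PP=\int\bar P_G^{\otimes(n+1)}\,dG.
\]
Let $\mathcal E$ be the event that $X_0\notin\O_*$ and that at most $M'$ of $X_0,\ldots,X_n$ lie off $\O_*$. Then
\begin{equation}\label{eq:test}
    \sup_{P\in\cP}\EE\int_\O|\hat p-p|\,d\cH^d\ge c\Big(\PP_q\big(\mathcal E,\ \hat p(X_0)<b\big)+\PP_{q+1}\big(\mathcal E,\ \hat p(X_0)\ge b\big)\Big).
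\end{equation}

Split $\mathcal E$ according to the set $I$ of indices whose points lie off $\O_*$. On each piece, $\bar\PP$ is the product of $U_{\O_*}^{\otimes I^c}$ with
\[
    \int w_G^{|I|}(1-w_G)^{n+1-|I|}\,U_{\Sigma'_G}^{\otimes I}\,dG.
\]
Since $|I|\le M'$, this measure has a Lebesgue density by Lemma \ref{lem:ac}. The corresponding piece of $\PP_j$ is obtained by averaging that density over translations which tend to zero with $\eta$. Translation is continuous in $L^1$. So both $\PP_j|_{\mathcal E}$ converge to $\bar\PP|_{\mathcal E}$ in total variation as $\eta\to0$, and the right side of \eqref{eq:test} tends to $c\,\bar\PP(\mathcal E)$. Finally, Markov's inequality and \eqref{eq:mass} give
\[
    \bar\PP(\mathcal E)\ge\int w_G\left(1-\frac{nw_G}{M'}\right)dG\ge c\min\{1,M/n\}.\qedhere
\]
\end{proof}

{\em Proof of the lower bound in Theorem \ref{thm:main}.} Put $t=\rho_n^{1/\beta}\le1$ and $h=t/4$. By a volume comparison, the ball of radius $1/2$ about the origin of $\R^j$ contains $\lceil t^{-j}\rceil$ points with mutual distances at least $2h$. Choose $J=\min\{\Delta,\lceil t^{-(D-d)}\rceil\}$ such points $y_i\in\R^{D-d}$, and let $V$ be the union of the planes $\CC^d\times\{y_i\}$. In each plane, choose $\lceil t^{-d}\rceil$ centers in the same way. The real balls of radius $h$ about these $N=J\lceil t^{-d}\rceil$ centers are disjoint, lie in $\BB$, and each meet only one plane. Also $\cH^d(V\cap\BB)\le J\alpha_d$ and
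\[
    N\ge\min\{\Delta t^{-d},t^{-D}\}\ge nt^{2\beta}.
\]
Lemma \ref{lem:assouad} gives $R_n'\ge c\rho_n$. If $\Delta<\Delta_0$, then $M/n\le C/n\le C\rho_n$ and we are done. Otherwise Lemma \ref{lem:sheets} supplies the remaining term. \qed

\section{Example: Sparse and Low-Rank Data}\label{sec:example}

In the examples that motivate \cite{Ken}, the domain is known. The term $M/n$ then disappears, and a kernel estimator suffices, provided that its kernel is adapted to the domain.

\begin{corollary}\label{cor:kernel}
Let $V$ have dimension $d$ and degree at most $\Delta$, and let $\nu$ be a probability measure on $V\cap\BB$. There is a kernel $K_n$ such that, whenever $dP=f\,d\nu$ with $\|f\|_\beta\le L$, the estimator $\hat f(x)=\frac1n\sum_{i=1}^nK_n(x,X_i)$ satisfies
\[
    \int\mathrm{MSE}\big[\hat f(x)\big]\,d\nu(x)\le C(\beta,L)\left(\frac\Delta n\right)^{\frac{2\beta}{2\beta+d}}.
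\]
\end{corollary}

\begin{proof}
Let $h=192(\Delta/n)^{1/(2\beta+d)}$. If $h>1$, take $K_n=0$. Otherwise let $(\phi_j)$ be an orthonormal basis of the space $E$ from Theorem \ref{thm:approx}(b), and put $K_n(x,y)=\sum_j\phi_j(x)\phi_j(y)$. The integrated squared bias is at most $(36Lh^\beta)^2$. The integrated variance is at most $n^{-1}\sum_j\int\phi_j^2f\,d\nu\le L\dim E/n$.
\end{proof}

For $\beta=2$ this is the rate $n^{-4/(d+4)}$ of \cite{Ken}, now integrated over the whole domain and uniform over all domains of a given degree.

{\bf Sparse vectors.} The $d$-sparse vectors form a union of $\Delta=\binom Dd$ coordinate planes. Let $\O$ be its intersection with $\BB$. For $L>1$, the minimax $L^1$ risk over all $dP=f\,dU_\O$ with $\|f\|_\beta\le L$ is of order $t^\beta$, where
\[
    t=\min\left\{1,\ \left(\frac1n\binom Dd\right)^{1/(2\beta+d)}\right\},
\]
with constants depending only on $d,\beta,L$. The upper bound follows from Corollary \ref{cor:kernel}. For the lower bound, put $h=t/(8\sqrt d)$. In each plane, take a grid of spacing $2h$ in the cube $[1/(4\sqrt d),1/(2\sqrt d)]^d$. This gives $N\ge\Delta t^{-d}\ge nt^{2\beta}$ centers, each at distance at least $2h$ from the other planes, so Lemma \ref{lem:assouad} applies. Thus the exponent does not depend on $D$, as the experiment in \cite{Ken} suggests, but the required sample size is proportional to $\binom Dd$.

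{\bf Low-rank matrices and tensors.} Suppose that $V$ has dimension $d$ and is the closure of the image of a polynomial map of degree $\kappa$. A generic affine subspace of codimension $d$ meets $V$ only in points of the image. Its preimage is defined by $d$ equations of degree at most $\kappa$, so by B\'ezout's inequality it has at most $\kappa^d$ irreducible components. Each component maps to a single point, and therefore $\deg V\le\kappa^d$.

Theorem \ref{thm:approx}(a) then bounds the covering number of $V\cap\BB$ by $(96\kappa/h)^d$. This removes the ambient dimension from the bound for polynomial images in \cite{ZK}. Corollary \ref{cor:kernel} gives the integrated mean square error
\[
    C(\beta,L)\,\kappa^{2\beta}\,n^{-2\beta/(2\beta+d)}.
\]
Matrices of bounded rank and positive semi-definite matrices of bounded rank are images of the quadratic maps $(A,B)\mapsto AB^\top$ and $A\mapsto AA^\top$. Tensors of order $\kappa$ and bounded CP rank are images of maps of degree $\kappa$. In all three cases, the constant is independent of both the size and the rank.

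\end{document}
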